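\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\h}{\mathcal H}
\newcommand{\lt}{{\mathcal L^2}}
\newcommand{\mk}{\mathbb K}
\newcommand{\lb}{\langle}
\newcommand{\rb}{\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bs}{\mathbf s}
\newcommand{\Es}{E_{\mathbf s}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}
\title{Minimax Estimation and Prediction of Discretely Observed Functional Autoregressive Processes in Reproducing Kernel Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a functional autoregressive (FAR) process with values in a reproducing kernel Hilbert space (RKHS), of which $T$ curves are recorded at $n$ common points. The error bound of Wang, Zhao, Willett and Yau (2020) for this model rests on a restricted eigenvalue condition that can hold only in finite dimensions. We replace the condition by an arbitrary decreasing lower bound on the covariance, and we drop it altogether for prediction. We then determine the minimax risks of estimation and of prediction, up to constants, for general kernels and every fixed design. No mixing rate, stability margin or finite rank is assumed, and the estimator adapts to the covariance bound. For the Sobolev space $W^{\alpha,2}$ we also settle random designs. There the minimax prediction risk is $n^{-2\alpha}+T^{-(4\alpha+1)/(4\alpha+2)}$, which improves both terms of the earlier rate $n^{-2\alpha/(2\alpha+1)}+T^{-2\alpha/(2\alpha+1)}$. For estimating the transition operators, independent uniform sampling points are rate optimal among all designs, and their discretization error is polynomially smaller than that of any deterministic grid.
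\end{abstract}

\section{Introduction}\label{sec:intro}
Many time series consist of one curve per period, such as a daily profile of electricity demand. The standard linear model for such data is the functional autoregressive process of order $D$ \citep{bosq,aue},
\begin{align}\label{eq:far}
X_t(r)=\sum_{d=1}^D\int_0^1A_d(r,s)X_{t-d}(s)\,ds+\epsilon_t(r),\qquad r\in[0,1].
\end{align}
The two basic tasks are to estimate the transition operators $A_d$ and to predict $X_{T+1}$. In practice each curve is available only at finitely many points $s_1,\dots,s_n$, so the attainable accuracy depends on $n$ as well as on $T$.

\cite{wang20} studied this dependence when the curves and the operators belong to an RKHS $\h$. Their main theorem bounds the squared $\lt$ error of a nuclear norm constrained estimator by a sum $\gamma_n^2+\delta_T^2$ of two complexity terms. For $\h=W^{\alpha,2}$ and independent uniform sampling points, they deduce the rate
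\begin{align}\label{eq:old}
n^{-\frac{2\alpha}{2\alpha+1}}+T^{-\frac{2\alpha}{2\alpha+1}}
\end{align}
for both tasks. They support its sharpness by analogy with other problems, without proving a lower bound.

Later work has treated temporal dependence and discretization mostly apart. For FAR(1), \cite{caponera} give upper bounds that cover discrete and noisy sampling, and \cite{zhao} studies Tikhonov regularization. \cite{mas} obtain matching bounds for prediction from fully observed curves. They assume a strict contraction, a range condition linking the operator to the noise covariance, moment ratio bounds for the principal scores and regular eigenvalue decay. Their classes admit Gaussian curves and are not comparable with ours. For independent observations, \cite{wang22} bound the prediction risk in an RKHS model with a discretization term $n^{-\alpha+1/2}\log T$, and do not claim optimality in $n$. Optimal rates for functional regression from independent, noisily sampled curves are studied by \cite{yana,yanb}, with new sampling points for each curve, and by \cite{sph}, for periodic stationary covariates on a regular grid. We know of no matching bounds in $n$ and $T$ for model \eqref{eq:far}.

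There is also a more basic gap. The restricted eigenvalue condition behind \eqref{eq:old} bounds the covariance of $X_t$ below by a multiple of the identity. This forces $\dim\h<\infty$ (Proposition~\ref{prop:profile}), so the condition fails for every process in $W^{\alpha,2}$.

In this paper we let the lower bound on the covariance in the $k$th eigendirection of the kernel be any nonincreasing sequence $\kappa_k$. The earlier condition is the case of a constant sequence. For prediction we need no such bound. We find the order of both minimax risks for every continuous kernel of rank at least three and every fixed design (Corollary~\ref{cor:fixed}). For $W^{\alpha,2}$ we also treat random designs (Corollary~\ref{cor:sobolev}), with the following minimax rates.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
\hline\hline
Design & Estimation, $\kappa_k\asymp k^{-2b}$ & Prediction\\ \hline
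independent uniform points & $n^{-\frac{\alpha(2\alpha+1)}{\alpha+b}}+T^{-\frac{2\alpha}{2\alpha+2b+1}}$ & $n^{-2\alpha}+T^{-\frac{4\alpha+1}{4\alpha+2}}$\\
best deterministic grid & $n^{-\frac{2\alpha^2}{\alpha+b}}+T^{-\frac{2\alpha}{2\alpha+2b+1}}$ & $n^{-2\alpha}+T^{-\frac{4\alpha+1}{4\alpha+2}}$\\ \hline\hline
\end{tabular}
\end{center}
The exponents of $T$ have the form known from regression with independent, fully observed curves \citep{yuancai,caiyuan12}, and $n^{-2\alpha}$ also arises in mean estimation \citep{caiyuan11}. Here they are attained without a mixing rate and without two-sided eigenvalue conditions. The discretization terms for estimation, and the formulas for general kernels, appear to be new.

Three arguments drive the proofs. First, boundedness of a causal linear process alone controls the variance of its sample autocovariances. Second, a self-bounding identity for the ridge estimator gives the optimal $\lt$ error from a one-sided covariance bound. Third, a coupling produces two FAR processes with different transition operators whose paths agree at all sampling points.

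Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} gives the procedures and the results, and Section~\ref{sec:conclusion} lists what remains open. Proofs are in the Appendix. We write $\|\cdot\|_\op$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Hilbert--Schmidt and nuclear norms, $\preceq$ for the order of self-adjoint operators, and $f\otimes g$ for the map $v\mapsto\lb g,v\rb f$. Norms and inner products without a subscript are those of $\h$ or $\h^D$. For a bivariate function, $\|A\|_\lt^2=\iint A^2$. The relation $x\asymp y$ means that $x/y$ is bounded above and below by positive constants.

\section{Functional Autoregressive Processes in RKHS}\label{sec:model}
\subsection{RKHS and linear operators}
Let $\mk\ne0$ be a continuous positive semidefinite kernel on $[0,1]^2$, scaled so that $\mk(s,s)\le1$. Let $\h$ be its RKHS and put $\mk_s=\mk(\cdot,s)$. The operator $L=\int\mk_s\otimes\mk_s\,ds$ on $\h$ satisfies
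\[
Lf=\int\mk_sf(s)\,ds,\qquad \lb Lf,g\rb=\lb f,g\rb_\lt .
\]
It is injective, and its eigenvalues $\mu_1\ge\mu_2\ge\cdots$ have sum at most one. Let $\{\Phi_k\}$ be an orthonormal eigenbasis of $\h$. Then the functions $\phi_k=\mu_k^{-1/2}\Phi_k$ are orthonormal in $\lt$. Let $\Pi_m$ be the orthogonal projection onto the span of $\{\Phi_k:k\le m\}$. If $\dim\h<\infty$, sums and maxima run over indices up to $\dim\h$, and $\mu_k=0$ for larger $k$. The operators $L$ and $\Pi_m$ act on $\h^D$ coordinatewise.

A bounded operator $A$ from $\h$ to $\h$ or to $\lt$ is identified with the bivariate function $A(r,s)=(A\mk_s)(r)$. Then $\int A(\cdot,s)f(s)\,ds=ALf$. Regarding $A$ as a map into $\lt$, we have
\begin{align}\label{eq:l2norm}
\|A\|_\lt^2=\int\|A\mk_s\|_\lt^2\,ds=\sum_k\|AL^{1/2}\Phi_k\|_\lt^2 .
\end{align}
Our main example is $\h=W^{\alpha,2}[0,1]$, with $\alpha\ge1$ an integer and any Hilbert norm equivalent to the usual one. It is classical that $\mu_k\asymp k^{-2\alpha}$ in this case; see \cite{wahba} and \cite{yuancai}.

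\subsection{FAR processes in an RKHS}
Fix an order $D$ and constants $\tau,C_X>0$.

\begin{definition}\label{def:model}
The class $\mathcal M$ consists of the stationary, mean zero solutions $\{X_t\}_{t\in\mathbb Z}\subset\h$ of \eqref{eq:far} with the following properties. The noise $\{\epsilon_t\}\subset\h$ is i.i.d.\ with mean zero, $X_t$ is measurable with respect to $\mathcal F_t=\sigma(\epsilon_u:u\le t)$, and
\[
\max_d\|A_d\|_*\le\tau,\qquad \|X_t\|\le C_X\ \text{ almost surely},
\]
where the $A_d$ are regarded as operators on $\h$.
\end{definition}

The two bounds are taken from Assumptions 2 and 3 of \cite{wang20}. Causality follows from the stability condition in their Proposition~1, which they use, together with finite rank of the $A_d$, to bound $\delta_T$. We use neither of these conditions, nor their assumption that $\h$ is closed under products.

To estimate $A_d$ in $\lt$, the process must vary in every direction. We quantify this by one half of a link condition of the kind used in functional regression \citep{cardot}.

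\begin{assumption}\label{as:link}
For a positive nonincreasing sequence $\kappa=\{\kappa_k\}$ and all $v_1,\dots,v_D\in\h$,
\[
E\Big(\sum_{d=1}^D\lb v_d,X_{t-d}\rb_\lt\Big)^2\ge\sum_{d=1}^D\|v_d\|_\kappa^2,
\qquad\text{where }\ \|v\|_\kappa^2=\sum_k\kappa_k\lb v,\phi_k\rb_\lt^2 .
\]
\end{assumption}

Let $\mathcal M(\kappa)$ be the set of processes in $\mathcal M$ that satisfy Assumption~\ref{as:link}. The restricted eigenvalue condition of \cite{wang20} is the case $\kappa_k\equiv\kappa_X$.

\begin{proposition}\label{prop:profile}
$\mathcal M(\kappa)$ is nonempty if and only if $\sum_k\kappa_k/\mu_k\le C_X^2$. In particular, $\kappa_k\equiv\kappa_X$ is possible only if $\dim\h\le C_X/\sqrt{\kappa_X}$.
\end{proposition}

For $W^{\alpha,2}$, a sequence $\kappa_k\asymp k^{-2b}$ is therefore possible only when $b>\alpha+1/2$.

\section{Estimation Methodology and Main Results}\label{sec:main}
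We observe the design $\bs=(s_1,\dots,s_n)$ and the values $X_t(s_i)$ for $1\le i\le n$ and $1-D\le t\le T$, where $T\ge2$. The first $D$ curves serve as initial values. The design is either fixed, or random and independent of the process. Expectations are taken over both the process and the design.

\subsection{Reconstruction and penalized estimation}\label{subsec:method}
Let $P$ be the orthogonal projection of $\h$ onto the span of $\mk_{s_1},\dots,\mk_{s_n}$. Then $Pf$ is the minimum norm interpolant of the values $f(s_i)$, and $Pf=0$ exactly when they all vanish. A curve plays two roles in \eqref{eq:far}. As a response it has to be recovered in $\lt$, while as a regressor it enters only through $LX_t$. We measure the two errors separately.

\begin{definition}\label{def:pair}
A reconstruction pair with accuracy $(a,q)$ consists of linear maps $Q_0:\h\to\lt$ and $Q_1:\h\to\h$, determined by the design, such that $Q_j=Q_jP$ and $\|Q_j\|_\op\le C_Q$ almost surely, and such that for every $f\in\h$,
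\[
E\|f-Q_0f\|_\lt^2\le a^2\|f\|^2,\qquad E\|L(f-Q_1f)\|^4\le q^4\|f\|^4 .
\]
\end{definition}

For a fixed design, $Q_0=Q_1=P$ is such a pair, with $C_Q=1$ and accuracy
\begin{align}\label{eq:radii}
a_\bs=\sup_{\|f\|\le1,\ Pf=0}\|f\|_\lt,\qquad q_\bs=\sup_{\|f\|\le1,\ Pf=0}\|Lf\|\ \le a_\bs .
\end{align}
These are radii of information in the sense of optimal recovery \citep{novak}. Random points allow a smaller $q$.

\begin{proposition}\label{prop:pair}
Let $\h=W^{\alpha,2}$ and let $s_1,\dots,s_n$ be independent and uniform on $[0,1]$. There is a reconstruction pair with $a=Cn^{-\alpha}$ and $q=Cn^{-\alpha-1/2}$, where $C$ and $C_Q$ depend only on the kernel.
\end{proposition}

These are the known orders of randomized approximation and integration \citep{bakhvalov,krieg}, and our construction uses the usual control variate device. We include a proof because we also need fourth moments and boundedness of $Q_1$ on $\h$.

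\medskip\noindent\textbf{Estimation.} Given a reconstruction pair, put
\[
Y_t=PX_t\in\h,\qquad Z_t=(LQ_1X_{t-1},\dots,LQ_1X_{t-D})\in\h^D .
\]
We begin with a lightly penalized ridge estimator $\widetilde B:\h^D\to\h$,
\begin{align}\label{eq:ridge}
\widetilde B=\Big(\frac1T\sum_{t=1}^TY_t\otimes Z_t\Big)\widehat R,\qquad
\widehat R=\Big(\frac1T\sum_{t=1}^TZ_t\otimes Z_t+\lambda I\Big)^{-1},\qquad \lambda=\frac1T+q^2 .
\end{align}
We truncate it where its estimated error overtakes the eigenvalues of the kernel. With $M_m=L^{1/2}\Pi_m$, let
\[
\widehat V(m)=\frac1T\tr(M_m\widehat RM_m)+\lambda\|M_m\widehat RM_m\|_\op,\qquad
\widehat m=\max\{m\ge1:\widehat V(m)\le\mu_m\},
\]
where $\max\emptyset=0$. The estimator is
\begin{align}\label{eq:estimator}
\widehat A_d=Q_0\widehat B_d,\qquad
\widehat B=(\widehat B_1,\dots,\widehat B_D)=\min\Big\{1,\frac{\sqrt D\,\tau}{\|\widetilde BM_{\widehat m}\|_F}\Big\}\,\widetilde B\,\Pi_{\widehat m}.
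\end{align}
It does not depend on $\kappa$ or $C_X$. It has a finite representation, since $\widetilde B=\sum_{t,u}c_{tu}Y_t\otimes Z_u$, where $(c_{tu})$ is the inverse of the matrix $(\lb Z_t,Z_u\rb)_{t,u}+T\lambda I$.

\medskip\noindent\textbf{Prediction.} Here we keep the nuclear norm constraint of \cite{wang20} and apply it to the reconstructed curves. Let $\mathcal C_\tau$ be the set of operators $N=(N_1,\dots,N_D):\h^D\to\h$ with $\max_d\|N_d\|_*\le\tau$, and let $T'=\lfloor T/2\rfloor$. Define
\begin{align}\label{eq:predictor}
\check B^{(j)}=\argmin_{N\in\mathcal C_\tau}\sum_{t=j+1}^{j+T'}\|Y_t-NZ_t\|^2,\qquad
\widehat X_{T+1}=\frac1{T'}\sum_{j=1}^{T'}Q_0\check B^{(j)}Z_{T+1}.
\end{align}
If $P'$ is the projection onto the range of $LQ_1$, replacing $N_d$ by $PN_dP'$ increases neither the loss nor the nuclear or Hilbert--Schmidt norm. So this is a convex problem in $D$ matrices of size at most $n\times n$, and we take its unique solution of least Hilbert--Schmidt norm. Averaging over windows removes the need for a mixing rate. A similar use of stationarity appears in \cite{han} for Markov chains.

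\subsection{Convergence rates}
For $T\le\infty$ and $q\ge0$, define
\begin{align}\label{eq:psi}
\Psi_\kappa(T,q)=\max_{m\ge1}\ \min\Big\{\mu_m,\ \frac1T\sum_{k=1}^m\frac1{\kappa_k}+\frac{q^2}{\kappa_m}\Big\}.
\end{align}

\begin{theorem}\label{thm:est}
Take any kernel, any design and any reconstruction pair with accuracy $(a,q)$. For every $\kappa$ and every process in $\mathcal M(\kappa)$, the estimator \eqref{eq:estimator} satisfies
\[
E\sum_{d=1}^D\|\widehat A_d-A_d\|_\lt^2\le C\big\{a^2+\Psi_\kappa(T,q)\big\},
\]
where $C$ depends only on $D,\tau,C_X$ and $C_Q$.
\end{theorem}

\begin{remark}\rm
To compare with Theorem 1 of \cite{wang20}, take $\kappa_k\equiv\kappa_X$, condition on the design and use $Q_0=Q_1=P$. The bound is then at most a constant times
\[
(1+\kappa_X^{-1})\,a_\bs^2+\max_m\min\{\mu_m,\ m/(\kappa_XT)\}.
\]
Their $\gamma_n$ satisfies $\|f\|_\lt^2\le\frac2n\sum_if(s_i)^2+\gamma_n^2$ on the unit ball of $\h$, so $a_\bs\le\gamma_n$ for every design. The second term is $O(T^{-2\alpha/(2\alpha+1)})$ when $\mu_k=O(k^{-2\alpha})$. By Proposition~\ref{prop:profile} it is in fact at most $C_X\kappa_X^{-3/2}/T$.
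\end{remark}

For prediction the target is $\bar X_{T+1}=E(X_{T+1}\mid\mathcal F_T)=\sum_dA_dLX_{T+1-d}$, evaluated on the observed trajectory itself. Put
\[
m_T=\min\{m\ge1:\mu_m\le m/\sqrt T\}.
\]

\begin{theorem}\label{thm:pred}
Take any kernel, any design and any reconstruction pair with accuracy $(a,q)$. For every process in $\mathcal M$, the predictor \eqref{eq:predictor} satisfies
\[
E\|\widehat X_{T+1}-\bar X_{T+1}\|_\lt^2\le C\big\{a^2+q^2+m_T/T\big\},
\]
where $C$ depends only on $D,\tau,C_X$ and $C_Q$.
\end{theorem}

\subsection{Minimax optimality}
For a given law of the design, the minimax risks are
\[
\mathfrak E(\kappa)=\inf_{\widehat A}\sup_{\mathcal M(\kappa)}E\sum_{d=1}^D\|\widehat A_d-A_d\|_\lt^2,\qquad
\mathfrak P=\inf_{\widehat X}\sup_{\mathcal M}E\|\widehat X_{T+1}-\bar X_{T+1}\|_\lt^2,
\]
with infima over all measurable functions of the data. For the lower bound on $\mathfrak E(\kappa)$ we ask that the necessary condition of Proposition~\ref{prop:profile} hold with some slack:
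\begin{align}\label{eq:room}
\sum_k\kappa_k/\mu_k\le C_X^2/256 .
\end{align}

\begin{theorem}\label{thm:lower}
Let $\dim\h\ge3$ and let the design have any law. Let $\|f\|\le1$ and put $p=\Pr\{f(s_1)=\dots=f(s_n)=0\}$. Then, for every $\kappa$ satisfying \eqref{eq:room},
\[
\mathfrak E(\kappa)\ge c\big\{\Psi_\kappa(T,0)+p\|f\|_\lt^2+p\,\Psi_\kappa(\infty,\|Lf\|)\big\},\qquad
\mathfrak P\ge c\big\{m_T/T+p\|f\|_\lt^2\big\},
\]
where $c>0$ depends only on $D,\tau,C_X$ and $\mu_3$.
\end{theorem}

The upper and lower bounds match for all fixed designs.

\begin{corollary}\label{cor:fixed}
Let $\dim\h\ge3$. For every fixed design $\bs$ and every $\kappa$ satisfying \eqref{eq:room},
\[
\mathfrak E(\kappa)\asymp a_\bs^2+\Psi_\kappa(T,q_\bs),\qquad \mathfrak P\asymp a_\bs^2+m_T/T,
\]
with constants depending only on $D,\tau,C_X$ and $\mu_3$.
\end{corollary}

They also match in the random design setting of \cite{wang20}.

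\begin{corollary}\label{cor:sobolev}
Let $\h=W^{\alpha,2}$ and $\kappa_k=\kappa_1k^{-2b}$, with $b>\alpha+1/2$ and $\kappa_1$ small enough for \eqref{eq:room}. The following statements hold with constants independent of $n$, $T$ and the design.

\noindent{\bf a.} For independent uniform sampling points,
\[
\mathfrak E(\kappa)\asymp n^{-\frac{\alpha(2\alpha+1)}{\alpha+b}}+T^{-\frac{2\alpha}{2\alpha+2b+1}},\qquad
\mathfrak P\asymp n^{-2\alpha}+T^{-\frac{4\alpha+1}{4\alpha+2}}.
\]
Both lower bounds hold for every law of the design.

\noindent{\bf b.} For the grid $s_i=i/n$, the order of $\mathfrak P$ is the same as in part a, while
\[
\mathfrak E(\kappa)\asymp n^{-\frac{2\alpha^2}{\alpha+b}}+T^{-\frac{2\alpha}{2\alpha+2b+1}}.
\]
This lower bound holds for every fixed design.
\end{corollary}

For $\alpha=2$, the case implemented by \cite{wang20}, the prediction rate improves from $n^{-4/5}+T^{-4/5}$ to $n^{-4}+T^{-9/10}$. The gap between parts a and b has a simple cause. A process can be tailored to a known grid and hide variation in all of its gaps at once. A process that is independent of a uniform random design can hide only on a set of length about $1/n$.

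\begin{remark}\rm
The estimation rate \eqref{eq:old} cannot be restored by a better choice of $\kappa$. For $W^{\alpha,2}$, condition \eqref{eq:room} and the Cauchy--Schwarz inequality give $\sum_{k\le m}\kappa_k^{-1}\ge C_X^{-2}(\sum_{k\le m}\mu_k^{-1/2})^2\ge cm^{2\alpha+2}$. Theorem~\ref{thm:lower} then yields $\mathfrak E(\kappa)\ge cT^{-\alpha/(2\alpha+1)}$ for every such $\kappa$ and every design.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
For a FAR process in an RKHS, a fixed design affects the order of the minimax risks only through the two radii in \eqref{eq:radii}. Temporal dependence costs only a constant factor, however close the process is to instability. Some questions remain. For random designs we have matched the bounds only for Sobolev spaces of integer order. Our bounds are in expectation, and they use the boundedness of the curves in an essential way. Finally, as in \cite{wang20}, the values $X_t(s_i)$ carry no measurement error.

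\appendix
\bigskip
Appendix~\ref{app:far} collects the probabilistic tools, and Appendix~\ref{app:sobolev} proves Proposition~\ref{prop:pair}. Appendices~\ref{app:est}--\ref{app:lower} prove the theorems and the corollaries. The constants $C$ and $c$ may change from line to line, and depend only on the quantities allowed in the statement being proved.

\section{Results Related to Bounded FAR Processes}\label{app:far}
\begin{proof}[Proof of Proposition~\ref{prop:profile}]
Assumption~\ref{as:link} with $v_1=\phi_k$ and all other $v_d=0$ gives
\[
C_X^2\ge E\|X_t\|^2=\sum_k\mu_k^{-1}E\lb X_t,\phi_k\rb_\lt^2\ge\sum_k\kappa_k/\mu_k .
\]
Conversely, take $A_d=0$ and $X_t=\sum_k\sqrt{\kappa_k}\,\xi_{tk}\phi_k$ with independent random signs $\xi_{tk}$. The last claim follows from $\sum_{k\le m}\mu_k^{-1}\ge m^2/\sum_{k\le m}\mu_k\ge m^2$.
\end{proof}

Define operators $G_j$ by $G_j=0$ for $j<0$, $G_0=I$, and $G_j=\sum_dA_dLG_{j-d}$ for $j\ge1$. The next lemma takes the place of a stability condition.

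\begin{lemma}\label{lem:filter}
Take a process in $\mathcal M$ and let $X_t^J=\sum_{j=0}^JG_j\epsilon_{t-j}$. Then, almost surely, $\|X_t^J\|\le C_X$ and $X_t^J\to X_t$ as $J\to\infty$. Moreover, for every $e$ in the support of $\epsilon_0$, every $J$ and every finitely supported real sequence $\{c_t\}$,
\begin{align}\label{eq:filter}
\sum_{i\in\mathbb Z}\Big\|\sum_{j=0}^Jc_{i+j}G_je\Big\|^2\le8C_X^2\sum_tc_t^2 .
\end{align}
\end{lemma}
\begin{proof}
For a finite nonempty set $\mathcal J\subset\mathbb Z$,
\[
E(X_t\mid\epsilon_u,\ u\in\mathcal J)=\sum_{u\in\mathcal J}G_{t-u}\epsilon_u .
\]
Indeed, both sides vanish for $t<\min\mathcal J$, and both satisfy $x_t=\sum_dA_dLx_{t-d}+\epsilon_t1\{t\in\mathcal J\}$. The first two claims follow from this identity and martingale convergence.

The identity also shows that $\|\sum_{j\in\mathcal J}G_j\epsilon_{-j}\|\le C_X$ almost surely, for each $\mathcal J\subset\{0,\dots,J\}$. By independence and continuity, this inequality holds at every point of the product of the supports. At the point $(e,\dots,e)$ it reads $\|\sum_{j\in\mathcal J}G_je\|\le C_X$. By convexity, $\|\sum_{j\le J}z_jG_je\|$ is at most $C_X$ for $z_j\in[0,1]$, and hence at most $2C_X$ for $z_j\in[-1,1]$. In the complexification of $\h$, its square is at most $8C_X^2$ for all complex $|z_j|\le1$. Thus the Fourier transform of $\{G_je\}_{j=0}^J$ has squared norm at most $8C_X^2$ at every frequency, and Parseval's identity gives \eqref{eq:filter}.
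\end{proof}

\begin{lemma}\label{lem:variance}
Take a process in $\mathcal M$, and let $u_t=\sum_{d=1}^D\lb v_d,X_{t-d}\rb$ with $v_d\in\h$. For every integer $l$ and every finite $\mathcal I\subset\mathbb Z$,
\[
E\Big\|\sum_{t\in\mathcal I}\{u_tX_{t-l}-E(u_tX_{t-l})\}\Big\|^2\le24\,C_X^2\,|\mathcal I|\,Eu_0^2 .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:filter} and dominated convergence, we may replace $X$ by $X^J$ everywhere, including in $u_t$. Then $u_t=\sum_j\lb b_j,\epsilon_{t-j}\rb$ with finitely many nonzero $b_j$, and $Eu_0^2=\sum_jE\lb b_j,\epsilon_0\rb^2$. We can write
\[
\sum_{t\in\mathcal I}u_tX^J_{t-l}=\sum_{i,k}F_{ik}(\epsilon_i,\epsilon_k),\qquad
F_{ik}(e,e')=\sum_{t\in\mathcal I:\ 0\le t-l-i\le J}\lb b_{t-k},e'\rb\,G_{t-l-i}\,e .
\]
For $e,e'$ in the support of $\epsilon_0$, apply \eqref{eq:filter} for each $k$ and sum over $k$. This gives
\begin{align}\label{eq:bilinear}
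\sum_{i,k}\|F_{ik}(e,e')\|^2\le8C_X^2\sum_k\sum_{t\in\mathcal I}\lb b_{t-k},e'\rb^2=8C_X^2|\mathcal I|\sum_j\lb b_j,e'\rb^2 .
\end{align}
Each $F_{ik}$ is bilinear and the noise is independent with mean zero. Hence the centered terms that belong to different index sets $\{i,k\}$ are orthogonal. The quantity to be bounded is therefore at most
\[
2\sum_{i\ne k}E\|F_{ik}(\epsilon_0,\epsilon_1)\|^2+\sum_iE\|F_{ii}(\epsilon_0,\epsilon_0)\|^2 .
\]
Apply \eqref{eq:bilinear} with $(e,e')=(\epsilon_0,\epsilon_1)$ to the first sum, and with $(e,e')=(\epsilon_0,\epsilon_0)$ to the second.
\end{proof}

The following notation is used for both upper bounds. Let $\Es$ denote expectation given the design. Put
\[
B=(PA_1,\dots,PA_D),\qquad W_t=(Q_1X_{t-d})_{d=1}^D,\qquad Z_t^0=(LX_{t-d})_{d=1}^D .
\]
Then $Z_t=LW_t$, $B\in\mathcal C_\tau$, $\|B\|_F\le\sqrt D\tau$ and $Y_t=BZ_t^0+P\epsilon_t$. Let $\Gamma=\Es(Z_t\otimes Z_t)$ and $\omega^2=\Es\|Z_t^0-Z_t\|^2$. The design is independent of the process, so Jensen's inequality and Definition~\ref{def:pair} give
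\begin{align}\label{eq:omega}
E\omega^4\le E\|Z_t^0-Z_t\|^4\le D^2C_X^4q^4 .
\end{align}
For a finite set of times $\mathcal I$, define
\[
\Xi_{\mathcal I}=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\{W_t\otimes Z_t-\Es(W_t\otimes Z_t)\},\qquad
S_{\mathcal I}=\frac1{|\mathcal I|}\sum_{t\in\mathcal I}(Y_t-BZ_t)\otimes Z_t .
\]
The sample covariance then has the form
\begin{align}\label{eq:factor}
\frac1{|\mathcal I|}\sum_{t\in\mathcal I}Z_t\otimes Z_t=\Gamma+L\Xi_{\mathcal I}.
\end{align}

\begin{lemma}\label{lem:moments}
Let $\lambda>0$ and $R=(\Gamma+\lambda I)^{-1}$. For every bounded operator $M$ on $\h^D$ that is determined by the design,
\[
\Es\|\Xi_{\mathcal I}R^{1/2}M\|_F^2+\Es\|S_{\mathcal I}R^{1/2}M\|_F^2\le
C\Big\{\frac{\|\Gamma^{1/2}R^{1/2}M\|_F^2}{|\mathcal I|}+\omega^2\|M\|_\op^2\Big\},
\]
where $C$ depends only on $D,\tau,C_X$ and $C_Q$.
\end{lemma}
\begin{proof}
Fix the design and $v\in\h^D$. Then $u_t=\lb Z_t,v\rb$ has the form required in Lemma~\ref{lem:variance}, with $\Es u_0^2=\|\Gamma^{1/2}v\|^2$. Both $W_t$ and $Y_t-BZ_t$ are sums of at most $D+1$ terms, each an operator of norm at most $C$ applied to some $X_{t-l}$. So, with $\bar S=\Es S_{\mathcal I}$,
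\[
\Es\|\Xi_{\mathcal I}v\|^2+\Es\|(S_{\mathcal I}-\bar S)v\|^2\le C\|\Gamma^{1/2}v\|^2/|\mathcal I| .
\]
Summing over the images under $R^{1/2}M$ of an orthonormal basis bounds the centered parts.

Since $\epsilon_t$ is independent of $Z_t$, we have $\bar S=\Es(r_t\otimes Z_t)$ with $r_t=B(Z_t^0-Z_t)$. As $R^{1/2}\Gamma R^{1/2}\preceq I$, the Cauchy--Schwarz inequality gives $\lb\Phi_k,\bar SR^{1/2}v\rb^2\le\Es\lb\Phi_k,r_t\rb^2$ for every unit vector $v$. Take the supremum over $v$ and sum over $k$ to obtain $\|\bar SR^{1/2}\|_F^2\le\Es\|r_t\|^2\le D\tau^2\omega^2$.
\end{proof}

\section{Results Related to Sobolev Spaces}\label{app:sobolev}
We use two elementary inequalities for $g\in W^{\alpha,2}$ on an interval $\mathcal J$. If $g$ has $\alpha$ distinct zeros in $\mathcal J$, then each of $g,\dots,g^{(\alpha-1)}$ has a zero there by Rolle's theorem. Integrating from these zeros gives
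\begin{align}\label{eq:rolle}
\sup_{\mathcal J}g^2\le|\mathcal J|^{2\alpha-1}\int_{\mathcal J}(g^{(\alpha)})^2 .
\end{align}
For general $g$, rescaling the Sobolev embedding gives
\begin{align}\label{eq:embed}
\sup_{\mathcal J}g^2\le C\Big\{|\mathcal J|^{-1}\int_{\mathcal J}g^2+|\mathcal J|^{2\alpha-1}\int_{\mathcal J}(g^{(\alpha)})^2\Big\}.
\end{align}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
For $n<2\alpha$ take $Q_0=Q_1=0$. Otherwise let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Throughout, $\|f\|\le1$.

\medskip\noindent{\bf Step 1.} For $x\in[0,1]$, take the $\alpha$ points among $s_1,\dots,s_{n_1}$ nearest to $x$, breaking ties by index. They are almost surely distinct. Let $\ell(x)$ be their largest distance from $x$. Let $Q_0f(x)$ be the value at $x$ of the polynomial of degree less than $\alpha$ that interpolates $f$ at these points. By \eqref{eq:rolle}, the error $u=f-Q_0f$ satisfies
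\begin{align}\label{eq:local}
u(x)^2\le\{2\ell(x)\}^{2\alpha-1}\int_0^11\{|x-y|\le\ell(x)\}\,f^{(\alpha)}(y)^2\,dy .
\end{align}
Since $\ell\le1$, it follows that $\|Q_0\|_\op\le C$.

For $0\le z\le1$ we have $\Pr\{\ell(x)\ge z\}\le\Pr\{\mathrm{Bin}(n_1,z)<\alpha\}\le e^{\alpha-n_1z/2}$. By the Cauchy--Schwarz inequality, $E[\ell(x)^{4\alpha-2}1\{\ell(x)\ge z\}]\le Cn^{2-4\alpha}e^{-cnz}$. Minkowski's inequality applied to \eqref{eq:local} now gives
\[
\{Eu(x)^4\}^{1/2}\le\varphi(x):=Cn^{1-2\alpha}\int_0^1e^{-cn|x-y|}f^{(\alpha)}(y)^2\,dy .
\]
Here $\int\varphi\le Cn^{-2\alpha}$ and $\sup\varphi\le Cn^{1-2\alpha}$. Consequently
\begin{align}\label{eq:umoments}
E\|u\|_\lt^4\le\Big(\int\varphi\Big)^2\le Cn^{-4\alpha},\qquad E\int u^4\le\int\varphi^2\le Cn^{1-4\alpha}.
\end{align}
The first bound proves the claim about $a$.

\medskip\noindent{\bf Step 2.} Use the remaining points to correct the integral of $Q_0f$:
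\[
\widetilde Lf=\int\mk_x\,Q_0f(x)\,dx+\frac1{n_2}\sum_{i>n_1}\mk_{s_i}u(s_i).
\]
This is a linear function of $f(s_1),\dots,f(s_n)$. Given the first $n_1$ points, $(\widetilde L-L)f$ is the average of the $n_2$ independent centered vectors $V_i=\mk_{s_i}u(s_i)-\int\mk_xu(x)\,dx$. Expanding the fourth power shows that i.i.d.\ centered vectors satisfy $E\|\sum_iV_i\|^4\le3n_2^2(E\|V_n\|^2)^2+n_2E\|V_n\|^4$. Apply this conditionally and use $\|\mk_x\|\le1$ and \eqref{eq:umoments}:
\begin{align}\label{eq:ltilde}
E\|(\widetilde L-L)f\|^4\le C\Big\{n^{-2}E\|u\|_\lt^4+n^{-3}E\int u^4\Big\}\le Cn^{-4\alpha-2}.
\end{align}

\medskip\noindent{\bf Step 3.} Divide $[0,1]$ into $N=\lceil n^{3/4}\rceil$ equal cells. Let $\Omega$ be the event that every cell contains at least $\alpha$ of the first $n_1$ points and at most $2n_2/N$ of the others. Chernoff bounds give $\Pr(\Omega^c)\le CN\exp(-cn^{1/4})$. Define
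\[
Q_1=1_\Omega\,L^{-1}\Pi_N\widetilde L .
\]
On $\Omega$ we have $L(f-Q_1f)=(I-\Pi_N)Lf-\Pi_N(\widetilde L-L)f$. The first term has norm at most $\mu_{N+1}\le Cn^{-3\alpha/2}\le Cn^{-\alpha-1/2}$. Off $\Omega$ we have $\|L(f-Q_1f)\|\le1$. Together with \eqref{eq:ltilde}, this proves the claim about $q$.

\medskip\noindent{\bf Step 4.} It remains to bound $\|Q_1\|_\op$ on $\Omega$. For a bounded function $g$, put $[g]^2=N^{-1}\sum_{\text{cells}}\sup_{\text{cell}}g^2$. On $\Omega$ we have $\ell\le1/N$, so \eqref{eq:local} gives $[u]\le CN^{-\alpha}$. Let $\|v\|\le1$ and $g=L^{-1}\Pi_Nv$. Then $\|g\|_\lt^2\le\mu_N^{-1}$ and $\|g\|^2\le\mu_N^{-2}$, so \eqref{eq:embed} gives
\[
[g]^2\le C(\mu_N^{-1}+N^{-2\alpha}\mu_N^{-2})\le CN^{2\alpha}.
\]
Therefore, on $\Omega$,
\[
|\lb v,(Q_1-\Pi_N)f\rb|=|\lb g,(\widetilde L-L)f\rb|
=\Big|\frac1{n_2}\sum_{i>n_1}g(s_i)u(s_i)-\int gu\Big|\le3[g][u]\le C .\qedhere
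\]
\end{proof}

\section{Proof of Theorem~\ref{thm:est}}\label{app:est}
For a positive nondecreasing sequence $U(1),U(2),\dots$, put $U(0)=0$ and
\[
\Psi[U]=\max_{m\ge1}\min\{\mu_m,U(m)\},\qquad m_U=\max\{m\ge1:U(m)\le\mu_m\}.
\]
The minimum equals $U(m)$ for $m\le m_U$ and equals $\mu_m$ for $m>m_U$. Hence
\begin{align}\label{eq:balance}
\Psi[U]=\max\{U(m_U),\ \mu_{m_U+1}\}.
\end{align}
The map $\Psi$ is monotone and subadditive, and $\Psi[zU]\le z\Psi[U]$ for $z\ge1$.

\begin{proof}[Proof of Theorem~\ref{thm:est}]
Steps 1--4 are conditional on the design. Take $\mathcal I=\{1,\dots,T\}$ and omit this subscript. With $\lambda$ as in \eqref{eq:ridge}, let $R=(\Gamma+\lambda I)^{-1}$ and $\chi=1+\omega^2/\lambda$. Define
\[
\mathcal V(M)=\frac1T\|R^{1/2}M\|_F^2+\lambda\|R^{1/2}M\|_\op^2,\qquad V(m)=\mathcal V(M_m),\qquad r=\Psi[V].
\]
Thus $V$ is $\widehat V$ with $R$ in place of $\widehat R$.

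\medskip\noindent{\bf Step 1.} Let $\Delta=\widetilde B-B$ and $\Lambda=S-\lambda B$. By \eqref{eq:ridge} and \eqref{eq:factor}, $\Delta(\Gamma+L\Xi+\lambda I)=\Lambda$. Equivalently,
\begin{align}\label{eq:self}
\Delta=\Lambda R-(\Delta L)\,\Xi R .
\end{align}
Apply Lemma~\ref{lem:moments} to $R^{1/2}M$, and note that $\|\Gamma^{1/2}R^{1/2}\|_\op\le1$ and $\|\lambda BRM\|_F^2\le\lambda\|B\|_F^2\|R^{1/2}M\|_\op^2$. For every fixed $M$ this gives
\begin{align}\label{eq:VM}
\Es\|\Lambda RM\|_F^2+\Es\|\Xi RM\|_F^2\le C\chi\,\mathcal V(M).
\end{align}

\medskip\noindent{\bf Step 2.} Consider the event
\[
\mathcal E=\{\|\Xi RL\|_F\le1/2,\ \ \|\Lambda RL\|_F\le1\}.
\]
Split $L$ into $L\Pi_m=M_mL^{1/2}$ and $L(I-\Pi_m)$. Since $\|R\|_\op\le1/\lambda\le T$ and $\sum_k\mu_k\le1$,
\[
\mathcal V(L)\le V(m)+\frac D{T\lambda}\sum_{k>m}\mu_k^2+\mu_{m+1}^2\le V(m)+(D+1)\mu_{m+1}.
\]
At $m=m_V$, \eqref{eq:balance} gives $\mathcal V(L)\le(D+2)r$. By \eqref{eq:VM} and Markov's inequality,
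\begin{align}\label{eq:bad}
\Pr(\mathcal E^c\mid\bs)\le C\chi r .
\end{align}

The event $\mathcal E$ has two consequences. First, multiplying \eqref{eq:self} on the right by $L$ gives $\|\Delta L\|_F\le1+\|\Delta L\|_F/2$, so that $\|\Delta L\|_F\le2$. Using \eqref{eq:self} once more,
\begin{align}\label{eq:pathwise}
\|\Delta M_m\|_F\le\|\Lambda RM_m\|_F+2\|\Xi RM_m\|_F\qquad\text{for all }m .
\end{align}
Second, the operator $(R^{1/2}L)(\Xi R^{1/2})$ is self-adjoint by \eqref{eq:factor}, and it has the same nonzero spectrum as $\Xi RL$. Its norm is therefore at most $1/2$. Hence $\frac23R\preceq\widehat R\preceq2R$, and so $\frac23V\le\widehat V\le2V$.

\medskip\noindent{\bf Step 3.} On $\mathcal E$, \eqref{eq:balance} gives $\max\{\widehat V(\widehat m),\mu_{\widehat m+1}\}=\Psi[\widehat V]\le2r$. In particular $V(\widehat m)\le3r$. The operator $\widehat BL^{1/2}$ is the metric projection of $\widetilde BM_{\widehat m}$ onto the Hilbert--Schmidt ball of radius $\sqrt D\tau$, and this ball contains $BL^{1/2}$. So, on $\mathcal E$,
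\[
\|(\widehat B-B)L^{1/2}\|_F^2\le\|\Delta M_{\widehat m}\|_F^2+\|BL^{1/2}(I-\Pi_{\widehat m})\|_F^2
\le\sup_{m:\,V(m)\le3r}\|\Delta M_m\|_F^2+2D\tau^2r .
\]
The right side of \eqref{eq:pathwise} is nondecreasing in $m$, and the set $\{m:V(m)\le3r\}$ is determined by the design. By \eqref{eq:VM} and monotone convergence, the supremum multiplied by $1_{\mathcal E}$ has conditional expectation at most $C\chi r$. Off $\mathcal E$, the left side is at most $4D\tau^2$. Combining this with \eqref{eq:bad},
\begin{align}\label{eq:oracle}
\Es\|(\widehat B-B)L^{1/2}\|_F^2\le C\chi r .
\end{align}

\medskip\noindent{\bf Step 4.} We now use Assumption~\ref{as:link}. Let $\Theta$ act on each coordinate of $\h^D$ by $\Theta\Phi_k=\mu_k\kappa_k\Phi_k$. For $v\in\h^D$,
\[
\lb v,\Theta v\rb=\sum_d\|v_d\|_\kappa^2\le E\lb v,Z_t^0\rb^2\le2\lb v,\Gamma v\rb+2\omega^2\|v\|^2 .
\]
Thus $\Theta+\lambda I\preceq2\chi(\Gamma+\lambda I)$, that is, $R\preceq2\chi(\Theta+\lambda I)^{-1}$. It follows that
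\[
V(m)\le2\chi\Big\{\frac DT\sum_{k\le m}\frac1{\kappa_k}+\frac\lambda{\kappa_m}\Big\}
\le2(D+1)\chi\Big\{\frac1T\sum_{k\le m}\frac1{\kappa_k}+\frac{q^2}{\kappa_m}\Big\},
\]
and so $r\le2(D+1)\chi\,\Psi_\kappa(T,q)$.

\medskip\noindent{\bf Step 5.} By \eqref{eq:omega} and $\lambda\ge q^2$, we have $E\chi^2\le C$. Step 4 and \eqref{eq:oracle} therefore give $E\|(\widehat B-B)L^{1/2}\|_F^2\le C\Psi_\kappa(T,q)$. Since $Q_0P=Q_0$,
\[
\widehat A_d-A_d=Q_0(\widehat B_d-PA_d)+(Q_0A_d-A_d).
\]
Use \eqref{eq:l2norm}, and apply Definition~\ref{def:pair} to each of the fixed functions $A_dL^{1/2}\Phi_k$. We obtain
\[
E\sum_d\|\widehat A_d-A_d\|_\lt^2\le2C_Q^2\,E\|(\widehat B-B)L^{1/2}\|_F^2+2D\tau^2a^2 ,
\]
which completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:pred}}\label{app:pred}
\begin{proof}[Proof of Theorem~\ref{thm:pred}]
{\bf Step 1.} Let $\Delta^{(j)}=\check B^{(j)}-B$. Since $Q_0BZ_{T+1}^0=Q_0\bar X_{T+1}$,
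\[
\widehat X_{T+1}-\bar X_{T+1}=\frac1{T'}\sum_{j=1}^{T'}Q_0\Delta^{(j)}Z_{T+1}+Q_0B(Z_{T+1}-Z_{T+1}^0)+(Q_0\bar X_{T+1}-\bar X_{T+1}).
\]
The function $\bar X_{T+1}$ is independent of the design and has norm at most $C_X$. By Definition~\ref{def:pair} and \eqref{eq:omega}, the last two terms have mean squared $\lt$ norm at most $C(q^2+a^2)$.

Let $\Delta=\Delta^{(0)}$ be the error of the fit on $\mathcal I_1=\{1,\dots,T'\}$, and let $\mathcal I_2=\{T-T'+1,\dots,T\}$. Given the design, $\Delta^{(j)}Z_{T+1}$ has the same law as $\Delta Z_{T+1-j}$, by stationarity. By convexity, the first term has mean squared $\lt$ norm at most $C_Q^2\,Ey_2$, where
\[
y_i=\frac1{T'}\sum_{t\in\mathcal I_i}\|\Delta Z_t\|^2,\qquad i=1,2 .
\]

\medskip\noindent{\bf Step 2.} In this proof take $\lambda=m_T/T$ and $R=(\Gamma+\lambda I)^{-1}$, and let $x=\|\Delta R^{-1/2}\|_F$. We have $\|\Delta\|_F\le2\sqrt D\tau$. By \eqref{eq:factor},
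\[
y_i=x^2-\lambda\|\Delta\|_F^2+\lb\Delta L\Xi_{\mathcal I_i},\Delta\rb_F,\qquad
|\lb\Delta L\Xi_{\mathcal I_i},\Delta\rb_F|\le Cx\|\Xi_{\mathcal I_i}R^{1/2}\|_F .
\]
Since $B\in\mathcal C_\tau$, the definition of $\check B^{(0)}$ gives $y_1\le2\lb S_{\mathcal I_1},\Delta\rb_F\le2x\|S_{\mathcal I_1}R^{1/2}\|_F$. The case $i=1$ is thus a quadratic inequality for $x$. Solving it and substituting into the case $i=2$ gives
\[
y_2\le C\big\{\lambda+\|S_{\mathcal I_1}R^{1/2}\|_F^2+\|\Xi_{\mathcal I_1}R^{1/2}\|_F^2+\|\Xi_{\mathcal I_2}R^{1/2}\|_F^2\big\}.
\]
By Lemma~\ref{lem:moments} with $M=I$, we get $\Es y_2\le C\{\lambda+\omega^2+\tr(\Gamma R)/T\}$.

\medskip\noindent{\bf Step 3.} We have $\Gamma R\preceq I$ and $\Gamma R\preceq\Gamma/\lambda$. Split the trace according to $\Pi_{m_T}$, and use $Z_t=LW_t$ and $\mu_{m_T}^2\le m_T^2/T$:
\[
\tr(\Gamma R)\le Dm_T+\lambda^{-1}\Es\|(I-\Pi_{m_T})Z_t\|^2\le Dm_T+C\mu_{m_T}^2/\lambda\le Cm_T .
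\]
With \eqref{eq:omega}, this gives $Ey_2\le C(q^2+m_T/T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower} and the Corollaries}\label{app:lower}
All lower bounds use one family of processes. Put $\beta=C_X/8$ and $\tau_0=\min\{\tau,1/2\}$. Let $\xi_{tk}$, $\xi'_t$ and $\zeta_t$ be mutually independent. The $\xi_{tk}$ and $\xi_t'$ are uniform on $\{-1,1\}$, and $\zeta_t$ has density $\pi_0(x)=\beta^{-1}\cos^2(\pi x/(2\beta))$ on $[-\beta,\beta]$. Direct calculation gives
\[
E\zeta_t^2=\beta^2\Big(\frac13-\frac2{\pi^2}\Big)\ge\frac{\beta^2}8,\qquad \int\{(\sqrt{\pi_0})'\}^2=\frac{\pi^2}{4\beta^2}.
\]
Take $\nu_k\ge0$ with $\sum_k\nu_k/\mu_k\le\beta^2$. Take $h,w\in\h$ with $\|h\|\le1$, $\|w\|\le\tau_0$ and $\lb w,h\rb_\lt=0$. Define
\begin{align}\label{eq:family}
\eta_t=\sum_k\sqrt{\nu_k}\,\xi_{tk}\phi_k,\qquad \epsilon_t=\eta_t+\zeta_th+\rho_t,\qquad X_t=\epsilon_t+\lb w,\epsilon_{t-1}\rb_\lt\,h .
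\end{align}
The extra term has one of the three forms
\[
\rho_t=0,\qquad \rho_t=(\xi_{tk}+\xi'_t)f_0,\qquad \rho_t=\xi'_{t-1}f_0,
\]
for a fixed index $k$ and a fixed $f_0$ with $\|f_0\|\le\beta$. In each case $\{\epsilon_t\}$ is i.i.d.\ with mean zero.

\begin{lemma}\label{lem:family}
The process \eqref{eq:family} belongs to $\mathcal M$, with $A_1(r,s)=h(r)w(s)$, with $A_d=0$ for $d\ge2$, and with $\bar X_{T+1}=\lb w,\epsilon_T\rb_\lt h$. Under \eqref{eq:room} the choice $\nu_k=4\kappa_k$ is allowed, and the process then belongs to $\mathcal M(\kappa)$.
\end{lemma}
\begin{proof}
Since $\lb w,h\rb_\lt=0$, we have $\lb w,X_{t-1}\rb_\lt=\lb w,\epsilon_{t-1}\rb_\lt$, so \eqref{eq:far} holds. Also $\|A_1\|_*\le\tau$, $\|\epsilon_t\|\le4\beta$ and $\|X_t\|\le6\beta\le C_X$.

Let $\nu_k=4\kappa_k$. Then $\sum_k\nu_k/\mu_k\le\beta^2$ by \eqref{eq:room}. In particular $\kappa_k\le\beta^2/4$, and so $\|w\|_\kappa^2\le\beta^2/16$. For all three forms of $\rho_t$,
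\begin{align}\label{eq:noisecov}
E\lb u,\epsilon_t\rb_\lt^2\ge2\|u\|_\kappa^2+\frac{\beta^2}8\lb u,h\rb_\lt^2,\qquad u\in\h .
\end{align}
For the second form this uses $(x+y)^2+y^2\ge x^2/2$, with $x=\sqrt{\nu_k}\lb u,\phi_k\rb_\lt$ and $y=\lb u,f_0\rb_\lt$.

Given $v_1,\dots,v_D$, set $u_0=v_0=v_{D+1}=0$ and $u_d=v_d+\lb v_{d-1},h\rb_\lt w$. Then
\[
\sum_{d=1}^D\lb v_d,X_{t-d}\rb_\lt=\sum_{d=1}^{D+1}\lb u_d,\epsilon_{t-d}\rb_\lt .
\]
Since $\lb u_d,h\rb_\lt=\lb v_d,h\rb_\lt$, we have $\|v_d\|_\kappa^2\le2\|u_d\|_\kappa^2+\frac{\beta^2}8\lb u_{d-1},h\rb_\lt^2$. Sum over $d$, and use \eqref{eq:noisecov} and the independence of the noise, to obtain Assumption~\ref{as:link}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove a lower bound for each term separately. For estimation we always take $\nu_k=4\kappa_k$.

\medskip\noindent{\bf Step 1. The term $p\,\Psi_\kappa(\infty,\|Lf\|)$.} We may assume $f\ne0$. Fix $k$ and put
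\[
g=\frac{Lf}{\|Lf\|},\qquad \delta=\min\{\beta\|Lf\|,\ \sqrt{\mu_k\nu_k}\},\qquad f_0=\frac{\delta f}{\|Lf\|}.
\]
Then $\delta\le\beta$, $\|f_0\|\le\beta$ and $\lb g,f_0\rb_\lt=\delta$. Choose $h$ in the span of $\Phi_1,\Phi_2,\Phi_3$, with $\|h\|=1$ and orthogonal in $\lt$ to both $g$ and $\phi_k$. Then $\|h\|_\lt^2\ge\mu_3$. Build two processes $X$ and $X'$ from the same random variables, using
\begin{align*}
w&=\tfrac{\tau_0}2\,g, & \rho_t&=(\xi_{tk}+\xi_t')f_0,\\
w'&=\tfrac{\tau_0}2\,(g+\delta\nu_k^{-1/2}\phi_k), & \rho'_t&=\tfrac{\tau_0}2\,\delta\,\xi'_{t-1}h .
\end{align*}
We have $\|w'\|\le\tau_0$ because $\delta\le\sqrt{\mu_k\nu_k}$. So both processes lie in $\mathcal M(\kappa)$ by Lemma~\ref{lem:family}. Substitution in \eqref{eq:family} gives
\begin{align*}
X'_t&=\eta_t+\zeta_th+\tfrac{\tau_0}2\big\{\lb g,\eta_{t-1}\rb_\lt+\delta\xi_{t-1,k}+\delta\xi'_{t-1}\big\}h,\\
X_t&=X_t'+(\xi_{tk}+\xi'_t)f_0 .
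\end{align*}
With probability $p$ the function $f_0$ vanishes on the design, and the two data sets then coincide. Hence the average of the two risks of any estimator is at least
\[
\frac p4\,\|h\|_\lt^2\,\|w-w'\|_\lt^2\ge\frac{p\,\mu_3\tau_0^2}{16}\cdot\frac{\delta^2}{\nu_k}
=\frac{p\,\mu_3\tau_0^2}{16}\min\Big\{\mu_k,\ \frac{\beta^2\|Lf\|^2}{4\kappa_k}\Big\}.
\]
Now maximize over $k$.

\medskip\noindent{\bf Step 2. The term $p\|f\|_\lt^2$.} Take $h=f$, $\rho_t=0$ and $w=\pm w_0$. Here $w_0$ lies in the span of $\Phi_1,\Phi_2$, has norm $\tau_0$, and is orthogonal to $f$ in $\lt$. The two processes differ by multiples of $f$, so their data coincide with probability at least $p$, on an event determined by the design. The average estimation risk is thus at least $p\|f\|_\lt^2\|w_0\|_\lt^2\ge p\mu_2\tau_0^2\|f\|_\lt^2$.

For prediction take $\nu_1=\nu_2=\beta^2\mu_2/2$ and all other $\nu_k=0$. The two targets are $\pm\lb w_0,\epsilon_T\rb_\lt f$. The average risk is at least $p\|f\|_\lt^2E\lb w_0,\epsilon_T\rb_\lt^2\ge p\nu_1\mu_2\tau_0^2\|f\|_\lt^2$.

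\medskip\noindent{\bf Step 3. A hypercube.} The terms in $T$ follow from Assouad's method \citep[Chapter 2]{tsybakov}. Let $m\ge2$, $h=\Phi_1$, $\rho_t=0$ and $w=\sum_{k=2}^m\sigma_k\theta_k\phi_k$. The signs $\sigma_k$ are drawn independently and uniformly, and the numbers $\theta_k>0$ satisfy
\begin{align}\label{eq:cube}
\sum_{k=2}^m\frac{\theta_k^2}{\mu_k}\le\tau_0^2,\qquad \frac{\pi^2(T+D)\,\theta_k^2\nu_k}{\beta^2}\le\frac14 .
\end{align}
Then $X_t=\eta_t+y_th$ with $y_t=\zeta_t+\sum_{k=2}^m\sigma_k\theta_k\sqrt{\nu_k}\,\xi_{t-1,k}$. The data are a function of
\[
\mathcal D=\big(\bs,\ \{\xi_{tk}\}_{t,k},\ \{y_t\}_{t=1-D}^T\big).
\]
Given the $\xi$'s and the $\sigma$'s, the $y_t$ are independent, and changing $\sigma_k$ shifts each of them by $\pm2\theta_k\sqrt{\nu_k}$. A shift by $z$ has squared Hellinger distance $\int\{\sqrt{\pi_0(x)}-\sqrt{\pi_0(x-z)}\}^2dx\le\pi^2z^2/(4\beta^2)$. Squared Hellinger distances are subadditive over products, and the Hellinger distance dominates total variation. By \eqref{eq:cube}, changing one sign therefore changes the law of $\mathcal D$ by at most $1/2$ in total variation. So any guess of $\sigma_k$ errs with probability at least $1/4$, and
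\begin{align}\label{eq:assouad}
E(\widehat\sigma_k-\sigma_k)^2\ge1/4\quad\text{for every real function $\widehat\sigma_k$ of }\mathcal D .
\end{align}

\medskip\noindent{\bf Step 4. The term $\Psi_\kappa(T,0)$.} The coefficient of $\phi_1(r)\phi_k(s)$ in $A_1(r,s)$ is $\sqrt{\mu_1}\sigma_k\theta_k$. Bessel's inequality and \eqref{eq:assouad} give $\mathfrak E(\kappa)\ge\frac{\mu_1}4\sum_{k=2}^m\theta_k^2$. Let $U(m)=T^{-1}\sum_{k\le m}\kappa_k^{-1}$ and choose
\[
\theta_k^2=\frac{c_1}{T\kappa_k}\min\Big\{1,\frac{\mu_m}{U(m)}\Big\}.
\]
Then $\sum_k\theta_k^2/\mu_k\le c_1$ and $\theta_k^2\nu_k\le4c_1/T$, so \eqref{eq:cube} holds for a small constant $c_1$. Since $\kappa_1\ge\kappa_2$, we have $\sum_{k=2}^m\theta_k^2\ge\frac{c_1}2\min\{\mu_m,U(m)\}$. This covers every $m\ge2$ in \eqref{eq:psi}. The case $m=1$ follows from $\min\{\mu_1,U(1)\}\le\mu_2^{-1}\min\{\mu_2,U(2)\}$.

\medskip\noindent{\bf Step 5. The term $m_T/T$.} In the model of Step 3, $\bar X_{T+1}=h\sum_{k=2}^m\sigma_k\theta_k\sqrt{\nu_k}\,\xi_{Tk}$. The best predictor based on $\mathcal D$ replaces $\sigma_k$ by $\bar\sigma_k=E(\sigma_k\mid\mathcal D)$. The variables $\{\xi_{Tk}\}_k$ are independent of the $\sigma$'s and the rest of $\mathcal D$ jointly, and hence of $\{\sigma_k-\bar\sigma_k\}_k$. By \eqref{eq:assouad},
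\[
\mathfrak P\ge\mu_1\sum_{k=2}^m\theta_k^2\nu_k\,E(\sigma_k-\bar\sigma_k)^2\ge\frac{\mu_1}4\sum_{k=2}^m\theta_k^2\nu_k .
\]
Take $m=\max\{m_T-1,2\}$, $\nu_k=\beta^2\mu_k1\{k\le m\}/m$ and $\theta_k^2=c_2m/(T\mu_k)$. Then $\theta_k^2\nu_k=c_2\beta^2/T$. By the definition of $m_T$,
\[
\sum_{k=2}^m\frac{\theta_k^2}{\mu_k}\le\frac{c_2m^2}{T\mu_m^2}\le\frac{4c_2}{\mu_2^2}.
\]
So \eqref{eq:cube} holds for a small constant $c_2$. Since $m-1\ge m_T/3$, we conclude that $\mathfrak P\ge c\,m_T/T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
The upper bounds are Theorems~\ref{thm:est} and~\ref{thm:pred} with $Q_0=Q_1=P$, since $q_\bs\le a_\bs$. For the lower bounds, apply Theorem~\ref{thm:lower} to functions that attain at least half of each supremum in \eqref{eq:radii}. For these functions $p=1$. Finally use $\Psi_\kappa(T,q)\le\Psi_\kappa(T,0)+4\Psi_\kappa(\infty,q/2)$.
\end{proof}

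\begin{proof}[Proof of Corollary~\ref{cor:sobolev}]
From $\mu_k\asymp k^{-2\alpha}$ we obtain, for bounded $q$,
\[
\Psi_\kappa(T,q)\asymp T^{-\frac{2\alpha}{2\alpha+2b+1}}+q^{\frac{2\alpha}{\alpha+b}},\qquad m_T\asymp T^{\frac1{4\alpha+2}} .
\]
For uniform points, use the pair of Proposition~\ref{prop:pair}. For the regular grid with $n\ge\alpha$, cover $[0,1]$ with bounded overlap by intervals of length $\alpha/n$, each containing $\alpha$ grid points. Then \eqref{eq:rolle} gives $q_\bs\le a_\bs\le Cn^{-\alpha}$, and for $n<\alpha$ this bound is trivial. The upper bounds now follow from Theorems~\ref{thm:est} and~\ref{thm:pred}. The term $a^2$ is absorbed in the estimation rates because $2\alpha+1\le2(\alpha+b)$.

For the lower bounds, fix a smooth $\psi\ge0$, not identically zero, with compact support in $(0,1)$. The functions $\psi_j(x)=\psi(2nx-j+1)$, $1\le j\le2n$, have disjoint supports and satisfy
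\[
\|\psi_j\|\le Cn^{\alpha-1/2},\qquad \|\psi_j\|_\lt\ge cn^{-1/2},\qquad \int\psi_j\ge c/n .
\]
For any $n$ points, at least $n$ of the $\psi_j$ vanish at all of them. Also $\|Lf\|\ge|\lb Lf,1\rb|/\|1\|=c\,|\int f|$ for every $f\in\h$.

For any law of the design, some $\psi_j$ therefore vanishes on the design with probability $p\ge1/2$. The function $f=\psi_j/\|\psi_j\|$ has $\|f\|_\lt\ge cn^{-\alpha}$ and $\|Lf\|\ge cn^{-\alpha-1/2}$, and Theorem~\ref{thm:lower} gives the lower bounds in part a.

For a fixed design, add up $n$ of the $\psi_j$ that vanish on it. The supports are disjoint, so the sum has norm at most $Cn^\alpha$, and its integral is at least $c$. Hence $q_\bs\ge cn^{-\alpha}$, and Corollary~\ref{cor:fixed} gives the lower bound in part b.
\end{proof}

\end{document}
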